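\documentclass[preprint,sort&compress,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Forgetting and Multistability in Linear Positive Cascades with a State-Dependent Power Law Input Delay and Input Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A model of human coagulation consists of a stable linear positive cascade whose input is confined to a range $[m,M]$, $m>0$, and is delayed by $\gamma x^{-k}$, where $x$ is the actuated concentration. We ask whether two copies of such a plant that receive the same input must converge to each other. We first consider a scalar compartment with strictly increasing removal rate and any twice continuously differentiable state-dependent input delay. On its invariant interval, we find the exact worst-case exponential rate at which the initial state is forgotten. Inputs are continuously differentiable, but no bound is placed on their slope or on the rate of the delay. For the power law cascade, the formula shows that forgetting holds for every $\gamma$ if and only if $M/m\le 1+1/k$. Otherwise it fails precisely on an explicit bounded interval of $\gamma$, so that lengthening the delay eventually restores it. On an explicit part of this interval, a single periodic input can sustain arbitrarily many stable periodic responses. The published coagulation parameters are in the forgetting regime, but the same plant with a steeper saturation curve is multistable.
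\end{abstract}

\end{frontmatter}

\section{Introduction}
Positive systems \cite{farina} describe quantities, such as concentrations, that cannot change sign. They tolerate delays unusually well. The stability of a positive linear system is unaffected by bounded time-varying delays \cite{liu,briat}, and similar results hold for homogeneous systems with unbounded delays \cite{feyz}. By linearity, two solutions of a stable linear system that see the same input and the same delay converge to each other. The plant \emph{forgets} its initial state, and so a dosing schedule has a well-defined long-term effect.

This argument breaks down when the input delay depends on the state. Two solutions then read the same input at different times. Work on such delays has concentrated on feedback design. Predictor feedback \cite{bekiaris} requires the delay to grow more slowly than time, $\dot\tau<1$; see \cite{li} for a recent extension of the method. Ghetmiri and Menezes \cite{gm} introduced positive cascades with a power law input delay and logistic saturation, and studied ultimately bounded tracking for them. These works do not ask whether the plant itself forgets.

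The usual tool for that question is contraction \cite{lohmiller}, which implies entrainment to periodic inputs \cite{russo}; see \cite{bainier} for the related notion of fading memory. Exponential stability under a constant input does not suffice \cite{duvall}. With a state-dependent input delay, however, the Jacobian contains the derivative of the input. No metric that depends on the state alone can then contract for all inputs, and the steep on-off inputs used in \cite{gm} are the hardest ones. Table~\ref{tab:lit} summarizes these approaches.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\hline
Approach & Restriction & Conclusion\\
\hline
Positive linear systems \cite{liu,briat} & same delay in both solutions & forgetting\\
Predictor feedback \cite{bekiaris} & $\dot\tau<1$ & closed-loop stability\\
Contraction in a fixed metric \cite{lohmiller,russo} & bounded input slope & sufficient test for forgetting\\
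This paper & delay set by a scalar actuated state & exact forgetting rate\\
\hline
\end{tabular}
\caption{Methods that apply to a plant with an input delay.}
\label{tab:lit}
\end{table}

The closest earlier idea is due to Mallet-Paret and Nussbaum \cite{mpn}. For an autonomous equation with delayed feedback, they studied when the delayed time $t-\tau(x(t))$ is monotone, through a comparison of $\tau''$ with $(\tau')^2$. A comparison of this kind also governs our problem. We are not aware of an earlier necessary and sufficient condition for forgetting under a state-dependent input delay. The contributions are:
\begin{enumerate}[(1)]
\item a formula for the worst-case forgetting rate of a scalar compartment with a bounded $C^1$ input and an arbitrary $C^2$ state-dependent input delay (Theorem~\ref{thm:rate});
\item a complete classification of the linear power law cascades that forget, which for logistic saturation and an unknown delay coefficient reduces to the single inequality $ke^{k_s\eta}\le1$ (Theorem~\ref{thm:power});
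\item a proof that, whenever this inequality fails, there is an interval of delay coefficients for which the number of stable responses to one periodic input has no upper bound (Theorem~\ref{thm:many}).
\end{enumerate}

Section~\ref{sec:motivation} introduces the coagulation example. Section~\ref{sec:theory} constructs a metric and states the theorems, Section~\ref{sec:application} applies them, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\section{Biomolecular Problem Motivation}\label{sec:motivation}
The coagulation model of \cite{gm} is the case $n=3$ of the cascade
\begin{equation}\label{eq:cascade}
\begin{split}
\dot x_i(t)&=x_{i+1}(t)-d_ix_i(t),\qquad i=1,\dots,n-1,\\
\dot x_n(t)&=-d_nx_n(t)+g\big(u(t-\tau(x_n(t)))\big),
\end{split}
\end{equation}
with command $u\ge0$ and
\begin{equation}\label{eq:laws}
\tau(x)=\gamma x^{-k},\qquad g(u)=\frac{\beta}{1+e^{-k_s(u-\eta)}}.
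\end{equation}
All constants are positive. The output $x_1$ is the thrombin concentration, and the actuated state $x_3$ is the concentration of the complex of tissue factor with factor VIIa.

Suppose that two plasma samples have identical parameters and receive the same infusion, but start from different concentrations. The richer sample has the shorter delay, so it meets every rise of the infusion first, and the gap widens. It also meets every fall first, and the gap narrows. We wish to know whether the widening can outweigh both the narrowing and the natural degradation. If it can, then the thrombin level produced by a dosing schedule depends on the initial state forever.

The answer involves the saturation as well as the delay. The logistic function does not vanish at $u=0$, so the delivered input lies between
\begin{equation}\label{eq:range}
m=\frac{\beta}{1+e^{k_s\eta}}\qquad\text{and}\qquad M=\beta .
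\end{equation}
The ratio $M/m=1+e^{k_s\eta}$ turns out to be decisive.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Problem Formulation}
The states $x_1,\dots,x_{n-1}$ in \eqref{eq:cascade} are stable linear filters of $x_n$. We therefore isolate the last equation, and generalize it to
\begin{equation}\label{eq:scalar}
\dot x(t)=v\big(t-\tau(x(t))\big)-f(x(t)).
\end{equation}
The cascade corresponds to $x=x_n$, $v=g\circ u$, and $f(x)=dx$ with $d=d_n$. Fix $0<m<M$.

\begin{assumption}\label{as:plant}
There is an interval $K=[x_m,x_M]$ with $f(x_m)=m$ and $f(x_M)=M$. On a neighborhood of $K$, the function $f$ is $C^1$ with $f'>0$, and $\tau$ is $C^2$ with $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:input}
The input $v$ belongs to $\mathcal V=C^1(\mathbb R;[m,M])$.
\end{assumption}

The history of the input before $t=0$ is thus part of the input. No common bound on $v'$ is imposed. Every input that we construct takes values in $(m,M)$, and hence comes from a positive command $u=g^{-1}(v)$.

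For given $v$, equation \eqref{eq:scalar} is an ordinary differential equation with a $C^1$ right side. Let $x(t;\xi,v)$ be its solution with $x(0)=\xi$. Solutions are strictly ordered by $\xi$, and both $K$ and its interior $K^\circ$ are forward invariant. The largest gap that can survive until time $t$ is
\begin{equation}\label{eq:D}
D(t)\triangleq\sup_{v\in\mathcal V}\big[x(t;x_M,v)-x(t;x_m,v)\big].
\end{equation}
This function is non-increasing, because $\mathcal V$ is invariant under time shifts. We say that the plant \emph{forgets} if $D(t)\to0$. We say that the cascade \eqref{eq:cascade} \emph{entrains} if, for each periodic $v\in\mathcal V$, all solutions with $x_n(0)>0$ converge to one solution of the same period. The problem is to decide when these properties hold, and to find the decay rate of $D$.

\subsection{Metric Development}
Define the following functions of the state:
\begin{equation}\label{eq:defs}
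\begin{aligned}
a&\triangleq-\tau', & p&\triangleq M-f, & P&\triangleq1+ap,\\
\kappa&\triangleq\tau''-f'a^2,\quad & q&\triangleq f-m,\quad & Q&\triangleq1-aq.
\end{aligned}
\end{equation}
Along a solution, let
\[
s=t-\tau(x),\qquad w=\dot x\in[-q,p],\qquad \sigma=\dot s=1+aw,\qquad \delta=\frac{\partial x}{\partial\xi}>0.
\]
Here $s$ is the time at which the input now being read was issued, and $\sigma=1-\dot\tau$ is the reading speed. It equals $P$ when the input is $M$, and $Q$ when the input is $m$. It can be zero or negative.

Differentiating \eqref{eq:scalar} gives $\dot w=v'(s)\sigma-f'w$, and therefore
\begin{equation}\label{eq:variation}
\dot\delta=\big(av'(s)-f'\big)\delta,\qquad
\dot\sigma=-\tau''w^2+a\dot w=a\big(v'(s)-f'w\big)\sigma-\kappa w^2 .
\end{equation}
The uncontrolled term $av'(s)$ is the same in both equations, so it cancels from their quotient. Wherever $\sigma>0$,
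\begin{equation}\label{eq:key}
\frac{\dd}{\dd t}\log\frac{\delta}{\sigma}=-f'+af'w+\kappa\,\frac{w^2}{1+aw}.
\end{equation}
Any function of $x$ multiplied by $w$ is a total derivative, and does not affect growth rates. To bound the last term up to such derivatives, we use the identity
\begin{equation}\label{eq:chord}
PQ\,w^2+(p-w)(w+q)=(1+aw)\big(pq+(p-q-apq)w\big),
\end{equation}
which follows by comparing coefficients of $w$. It suggests defining, on $K^\circ$, the expansion rate
\begin{equation}\label{eq:E}
E\triangleq\begin{cases}
0,&\kappa\le0,\\[1mm]
\dfrac{\kappa\,pq}{PQ},&\kappa>0,\ P>0,\ Q>0,\\[2mm]
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}
If $E(x)<\infty$ and $\sigma>0$, then
\begin{equation}\label{eq:bound}
\kappa\,\frac{w^2}{1+aw}\le E+E\Big(\frac1q-\frac1p-a\Big)w .
\end{equation}
This is trivial for $\kappa\le0$. For $\kappa>0$ it follows from \eqref{eq:chord}, since $(p-w)(w+q)\ge0$.

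Suppose that $E$ is bounded. Fix $\bar x\in K^\circ$, and set
\begin{equation}\label{eq:rho}
\rho(x)\triangleq\exp\Big(-\int_{\bar x}^{x}\Big[af'+E\Big(\frac1q-\frac1p-a\Big)\Big](z)\,\dd z\Big),
\qquad W\triangleq\frac{\rho(x)\,\delta}{\sigma}.
\end{equation}
The integrand is a locally bounded Borel function, so the substitution rule applies along the $C^1$ curve $x(t)$. By \eqref{eq:key} and \eqref{eq:bound}, if $\xi\in K^\circ$ and $\sigma>0$ on $[t_1,t_2]$, then
\begin{equation}\label{eq:decay}
W(t_2)\le W(t_1)\exp\Big(-\int_{t_1}^{t_2}(f'-E)(x(t))\,\dd t\Big).
\end{equation}
Thus $\rho/\sigma$ plays the role of a contraction metric \cite{lohmiller}. It depends on the value of the input, but not on its slope.

\subsection{Stability Analysis}
The first theorem shows that nothing is lost in \eqref{eq:decay}, and that $\sigma>0$ need not be assumed. Let
\begin{equation}\label{eq:lambda}
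\lambda\triangleq\inf_{x\in K^\circ}\big(f'(x)-E(x)\big)\in[-\infty,\infty).
\end{equation}

\begin{theorem}\label{thm:rate}
Under Assumptions \ref{as:plant} and \ref{as:input},
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1t\log D(t)=-\max\{\lambda,0\}.
\end{equation}
Moreover:
\begin{enumerate}[(a)]
\item If $\lambda>0$, then $D(t)\le Ce^{-\lambda t}$ for some constant $C$. Every solution in $K^\circ$ satisfies $\dot\tau<1$ for $t\ge\max_K\tau$.
\item If $\lambda<0$, then some periodic input with values in $(m,M)$ has at least three periodic solutions in $K$. If $f$ and $\tau$ are real analytic, two of them can be taken asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\tau''\le f'(\tau')^2$ on $K$, then $\lambda=\min_Kf'$, which is the rate without any delay. This covers every concave delay, however long or steep. Power laws are convex.
\end{remark}

We now specialize to $f(x)=dx$ and $\tau(x)=\gamma x^{-k}$. Define
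\begin{equation}\label{eq:h}
y_0\triangleq\frac{k+1}{k}\,m,\qquad
h(y)\triangleq y^{-k}\Big(1-k+\frac{k(M+m)}{y}-\frac{(k+1)Mm}{y^2}\Big).
\end{equation}
When $M>y_0$, we will see that the equation
\begin{equation}\label{eq:ystar}
k(1-k)y^2+k(k+1)(M+m)y=(k+1)(k+2)Mm
\end{equation}
has exactly one root $y_*$ in $(y_0,M)$. The critical delay coefficients are
\begin{equation}\label{eq:gammas}
\gamma_-\triangleq\frac{1}{kd^{k+1}h(y_*)},\qquad
\gamma_0\triangleq\frac{(k+1)y_0^k}{kd^{k+1}},\qquad
\gamma_+\triangleq\frac{(k+1)M^k}{kd^{k+1}} .
\end{equation}

\begin{theorem}\label{thm:power}
Let $f(x)=dx$ and $\tau(x)=\gamma x^{-k}$ with $d,\gamma,k>0$, and let Assumption \ref{as:input} hold.
\begin{enumerate}[(a)]
\item If $M/m\le1+1/k$, then $\lambda>0$ for every $\gamma$.
\item If $M/m>1+1/k$, then $0<\gamma_-<\gamma_0<\gamma_+$, and
\[
\begin{array}{ll}
\lambda>0 &\text{for }\gamma<\gamma_-,\\
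\lambda=0\text{ and }D(t)=O(t^{-1/2})\quad &\text{for }\gamma=\gamma_-,\\
\lambda<0 &\text{for }\gamma_-<\gamma<\gamma_+,\\
\lambda=d &\text{for }\gamma\ge\gamma_+.
\end{array}
\]
\item If $M/m>1+1/k$ and $\gamma_-<\gamma<\gamma_+$, then the plant does not forget, and some periodic input gives the cascade \eqref{eq:cascade} two asymptotically stable periodic solutions with different outputs. In all other cases, the plant forgets and the cascade entrains.
\end{enumerate}
In particular, with the logistic saturation \eqref{eq:laws}, the plant forgets for every $\gamma>0$ if and only if
\begin{equation}\label{eq:threshold}
k\,e^{k_s\eta}\le1 .
\end{equation}
\end{theorem}

Condition \eqref{eq:threshold} involves neither the degradation rates nor the actuator ceiling $\beta$. The last theorem shows that an arbitrarily small violation of it already permits an unlimited number of responses. Let $x_c\triangleq\big(kd\gamma/(k+1)\big)^{1/k}$, which is the state at which $\kappa$ changes sign.

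\begin{theorem}\label{thm:many}
Let $f(x)=dx$ and $\tau(x)=\gamma x^{-k}$, and let $N$ be any positive integer.
\begin{enumerate}[(a)]
\item If $M/m>1+1/k$ and $\gamma_0\le\gamma<\gamma_+$, then some smooth periodic input with values in $(m,M)$ has at least $N$ asymptotically stable periodic solutions.
\item Fix $d,k,m$ and $\gamma\ge\gamma_0$, and let $I_1,\dots,I_N$ be disjoint non-empty open intervals in $(x_c,\infty)$. For all sufficiently large $M$, some smooth periodic input with values in $(m,M)$ has an asymptotically stable periodic solution inside each $I_j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) comes from a connection with free probability. Suppose that a rapidly oscillating input has amplitude distribution $\mu$ and keeps $\sigma$ positive. With a constant delay, the state settles where $dx$ equals the mean of $\mu$. With the power law delay, the equilibrium condition in Lemma~\ref{lem:avg} below can be written
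\[
dx=\mathcal R_\mu\big(\tau'(x)\big),
\]
where $\mathcal R_\mu$ is Voiculescu's $R$-transform. The positive free stable laws \cite{bv,hsw} have power functions as their $R$-transforms. For a suitably scaled one, of index $k/(k+1)$, \emph{every} $x>x_c$ satisfies the condition.
\end{remark}

\section{Criterion Application}\label{sec:application}

\subsection{Worked Cases}
The numbers below are rounded evaluations of the preceding formulas. We write $\Gamma=k\gamma d^{k+1}$.

\textbf{Case 1: The published coagulation model.} The parameters in \cite{gm} are $d=0.2727$, $k=0.322$, $\gamma=4.48$, $\beta=50$, $\eta=75$, and $k_s=0.0224$. Thus $m\approx7.85$ and $ke^{k_s\eta}\approx1.73$, and \eqref{eq:threshold} fails. Forgetting cannot be guaranteed without some knowledge of $\gamma$. Little is needed, however, because
\[
\gamma_-\approx69.0,\qquad\gamma_0\approx70.0,\qquad\gamma_+\approx80.6 .
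\]
The fitted coefficient is far below this window. Formula \eqref{eq:lambda} gives $\lambda\approx0.24$, so the worst input slows forgetting by about $12\%$.

\textbf{Case 2: A steeper actuator.} Keep the fitted plant and delay, but take $k_s=0.08$. The basal input drops to $m\approx0.124$. At $y=dx=1$ we have $\Gamma y^{-k}\approx0.259<k+1$ and $\Gamma h(y)\approx2.24>1$. By \eqref{eq:test} in the Appendix, $\lambda<0$. An actuator that shuts off more completely therefore allows two stable thrombin responses to the same periodic infusion.

\textbf{Case 3: An explicit bistable pulse train.} Take $d=k=m=1$ and $M=5$. Then $(\gamma_-,\gamma_0,\gamma_+)=(25/8,\,4,\,10)$. Let $\gamma=7/2$, and switch the input between $1$ and $5$ with a duty cycle of $90\%$. The function $\Phi_\mu$ of Lemma~\ref{lem:avg} has the sign of
\[
-(x-2.5)(x^2-5.6x+7).
\]
A sufficiently fast, slightly smoothed pulse train therefore has stable responses near $x=1.88$ and $x=3.72$. With any constant delay, there would be one response, near $x=4.6$.

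\subsection{Comparison with Existing Conditions}
By \eqref{eq:variation}, Euclidean contraction on $K$ requires $av'<d$. In Case~1, a uniform slope bound that ensures this is about $16$ per unit time, and it excludes steep on-off inputs. Theorem~\ref{thm:rate} gives the same constants for all slopes.

The condition that $\dot\tau<1$ hold for all inputs and initial states is neither sufficient nor necessary for forgetting. Let $M/m>1+1/k$. For $\gamma_-<\gamma<\gamma_0$, equation \eqref{eq:c} below shows that every solution satisfies $\dot\tau<1$, and yet the plant is multistable. For $\gamma\ge\gamma_+$, the state $x_M$ and the input $m$ give $\dot\tau\ge(k+1)(1-m/M)>1$, and yet the plant forgets at the full rate $d$.

\section{Conclusions}\label{sec:conclusions}
A stable linear positive cascade can retain its initial state indefinitely when its input delay depends on the actuated concentration. For power law delays, we found exactly when this happens. It requires an actuator range $M/m$ above $1+1/k$, together with a delay of intermediate size. These results concern the open-loop plant, and they assume that the actuated state is not driven by the other states. They do not cover the fully coupled nonlinear cascades that are also allowed in \cite{gm}. We have not determined whether the number of stable responses is bounded for each fixed $\gamma$ in $(\gamma_-,\gamma_0)$.

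\section*{Appendix}

We use the following elementary fact twice.

\begin{lemma}\label{lem:fixed}
Let $\Pi$ be increasing and real analytic near $[z,z']$, with $\Pi(z)>z$ and $\Pi(z')<z'$. Then $\Pi$ has an asymptotically stable fixed point in $(z,z')$.
\end{lemma}

\begin{proof}
The function $\Pi(x)-x$ has finitely many zeros in the interval, and it passes from positive to negative at one of them. Since $\Pi$ is increasing, nearby orbits converge monotonically to that zero.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rate}}

\emph{Step 1: Bounds on the weight.} Let $\lambda>0$. Then $0\le E\le\vartheta f'$, where $\vartheta=1-\lambda/\max_Kf'\in[0,1)$. For $x<\bar x$, definition \eqref{eq:rho} gives
\[
\log\rho(x)=\int_x^{\bar x}\frac{E}{q}\,\dd z+O(1).
\]
Since $q'=f'$, the integral lies between $0$ and $-\vartheta\log q(x)+O(1)$. The same argument, with $p$ in place of $q$, applies for $x>\bar x$. Hence
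\[
0<\rho_0\le\rho\le C_0(pq)^{-\vartheta}
\]
for constants $\rho_0,C_0$. The zeros of $p$ and $q$ are simple, so $\rho$ is integrable on $K$.

\emph{Step 2: The reading speed becomes positive and stays so.} Fix $v\in\mathcal V$ and $\xi\in K^\circ$. Suppose that $\sigma(t_1)>0$. For as long as $\sigma$ remains positive, \eqref{eq:decay} gives
\[
\sigma(t)=\frac{\rho(x(t))\,\delta(t)}{W(t)}\ge\frac{\rho_0\,\delta(t)}{W(t_1)}.
\]
The right side is continuous and positive for all $t$. Thus $\sigma$ has no first zero after $t_1$.

Put $\bar\tau=\max_K\tau$. We have $s(0)<0\le s(\bar\tau)$, so $s$ has a first zero $T(\xi)\in(0,\bar\tau]$. By the mean value theorem, $\sigma$ is positive at some time before $T(\xi)$, and hence at all later times. This proves the second claim in (a). It also shows that $T(\xi)$ is the only zero of $s$, and that $T$ is $C^1$ by the implicit function theorem.

\emph{Step 3: The upper bound.} The speed $\sigma$ may be arbitrarily small, so we cannot bound $W$ pointwise. We bound its integral over $\xi$ instead. Let $X(\xi)=x(T(\xi);\xi,v)$. Since $\partial s/\partial\xi=a\delta$, we have $T'=-a\delta/\sigma$, and
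\begin{equation}\label{eq:section}
X'(\xi)=\delta+wT'=\frac{\delta}{\sigma}\bigg|_{t=T(\xi)}>0 .
\end{equation}
Therefore $W(T(\xi))=\rho(X(\xi))X'(\xi)$. Also $\sigma\le\bar\sigma\triangleq1+(M-m)\max_K|a|$. For $t\ge\bar\tau$, inequality \eqref{eq:decay} now yields
\[
\delta(t)\le\frac{\bar\sigma}{\rho_0}\,e^{-\lambda(t-\bar\tau)}\rho(X(\xi))X'(\xi).
\]
Integrating over $\xi\in K^\circ$ gives
\[
x(t;x_M,v)-x(t;x_m,v)\le\frac{\bar\sigma}{\rho_0}\,e^{-\lambda(t-\bar\tau)}\int_K\rho(z)\,\dd z .
\]
The right side does not depend on $v$. Together with $D\le x_M-x_m$, this proves (a).

\emph{Step 4: Nearly extremal periodic inputs.} Now let $\lambda$ be arbitrary. The exponent of a periodic solution is the mean of $\dot\delta/\delta$ over one period. We claim that, for each real $r<-\lambda$, some periodic input with values in $(m,M)$ has a periodic solution in $K^\circ$ with exponent greater than $r$. As in \cite{duvall}, we choose the solution first and the input afterward.

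Pick $x_0\in K^\circ$ with $E(x_0)-f'(x_0)>r$. If $\kappa(x_0)\le0$, then the constant input $f(x_0)$ has the equilibrium $x_0$, with exponent $-f'(x_0)>r$.

Suppose that $\kappa(x_0)>0$, and evaluate the functions \eqref{eq:defs} at $x_0$. Consider pairs $0<\hat p<p$, $0<\hat q<q$ with $1+a\hat p>0$ and $1-a\hat q>0$. The supremum of
\[
\hat E=\frac{\kappa\,\hat p\hat q}{(1+a\hat p)(1-a\hat q)}
\]
over these pairs is $E(x_0)$, also when this is infinite. Choose a pair with $\hat E-f'(x_0)>r$. Let $\omega$ be a $1$-periodic step function with mean zero and values $\hat p$ and $-\hat q$. By \eqref{eq:chord}, with $\hat p,\hat q$ in place of $p,q$, the mean of $\kappa\omega^2/(1+a\omega)$ is $\hat E$.

The Fej\'er means of $\omega$ have mean zero, take values in $[-\hat q,\hat p]$, and converge to $\omega$ almost everywhere. Hence there is a $1$-periodic trigonometric polynomial $\phi$ with $-\hat q\le\phi'\le\hat p$ and
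\begin{equation}\label{eq:limitexp}
-f'(x_0)+\kappa(x_0)\int_0^1\frac{\phi'(\theta)^2}{1+a(x_0)\phi'(\theta)}\,\dd\theta>r .
\end{equation}
Set $x_\varepsilon(t)=x_0+\varepsilon\phi(t/\varepsilon)$ and $s_\varepsilon(t)=t-\tau(x_\varepsilon(t))$. For small $\varepsilon>0$, we have $\dot s_\varepsilon>0$ and $s_\varepsilon(t+\varepsilon)=s_\varepsilon(t)+\varepsilon$. The relation
\[
v(s_\varepsilon(t))=\dot x_\varepsilon(t)+f(x_\varepsilon(t))
\]
then defines an $\varepsilon$-periodic $C^1$ input with values in $(m,M)$, and $x_\varepsilon$ solves \eqref{eq:scalar} for it. This input is analytic if $f$ and $\tau$ are.

Along $x_\varepsilon$, the speed $\sigma$ is periodic and $af'w$ has mean zero. By \eqref{eq:key}, the exponent is the mean of $-f'+\kappa w^2/(1+aw)$. As $\varepsilon\to0$, this tends to the left side of \eqref{eq:limitexp}, which proves the claim.

\emph{Step 5: The lower bound and multistability.} Take an input from Step~4, with period $\varepsilon$ and period map $\Pi$. Let $\xi_0$ be the corresponding fixed point and $r'>r$ its exponent, so that $\Pi'(\xi_0)=e^{r'\varepsilon}$. The sequence $\Pi^j(x_M)-\xi_0$ is positive and non-increasing, and it is at most $D(j\varepsilon)$. Either it has a positive limit, or it tends to zero with successive ratios tending to $e^{r'\varepsilon}$. Since $D$ is monotone, in both cases
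\[
\liminf_{t\to\infty}\frac1t\log D(t)\ge\min\{r,0\}.
\]
Letting $r\uparrow-\lambda$, and using (a) and the boundedness of $D$, gives \eqref{eq:rate}.

If $\lambda<0$, take $r=0$. Then $\Pi(x)-x$ is negative just to the left of $\xi_0$ and positive just to its right. It is positive at $x_m$ and negative at $x_M$, because $m<v<M$. There is thus a further fixed point on each side of $\xi_0$. In the analytic case, Lemma~\ref{lem:fixed} provides an asymptotically stable one on each side. This proves (b). \qed

\subsection*{Proof of Theorem \ref{thm:power}}

\emph{Step 1: Reduction to the function $h$.} Use the variable $y=dx\in[m,M]$, and put
\[
\Gamma=k\gamma d^{k+1},\qquad \ell=\Gamma y^{-k},\qquad y_c=dx_c=\Big(\frac{\Gamma}{k+1}\Big)^{1/k}.
\]
Substitution in \eqref{eq:defs} gives
\begin{equation}\label{eq:powerdata}
a=\frac{\ell}{y},\qquad
\kappa=\frac{d\,\ell(k+1-\ell)}{y^2},\qquad
PQ-\frac{\kappa\,pq}{d}=1-\Gamma h(y).
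\end{equation}
Thus $\kappa>0$ exactly when $y>y_c$. The values $\gamma_0$ and $\gamma_+$ correspond to $y_c=y_0$ and $y_c=M$.

If $y_c\ge M$, then $E\equiv0$ and $\lambda=d$. This settles $\gamma\ge\gamma_+$ in both (a) and (b). In the rest of Steps 1--3, let $y_c<M$ and $J=[\max\{m,y_c\},M]$. Outside $J$ we have $E=0$. At points of $J$ with $PQ>0$,
\begin{equation}\label{eq:dminusE}
d-E=\frac{d\,(1-\Gamma h)}{PQ}.
\end{equation}
Here $P\ge1$, and $PQ\ge1-\Gamma h$ on $J$. By compactness of $J$, and since $E=\infty$ where $\kappa>0$ and $Q\le0$, we obtain
\begin{equation}\label{eq:test}
\begin{split}
\Gamma h<1\text{ on }J\ &\Longrightarrow\ \lambda>0,\\
\Gamma h>1\text{ somewhere on }J\ &\Longrightarrow\ \lambda<0.
\end{split}
\end{equation}
In the second line, continuity lets us take the point in the interior of $J$.

\emph{Step 2: The sign of $\lambda$.} Expanding \eqref{eq:h} gives
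\begin{equation}\label{eq:factor}
1-(k+1)y^kh(y)=\frac{k\,\big((k+1)M-ky\big)(y_0-y)}{y^2},
\end{equation}
which has the sign of $y_0-y$ on $[m,M]$. On $J$ we have $\Gamma\le(k+1)y^k$, with equality only at $y_c$. Therefore
\begin{equation}\label{eq:low}
\Gamma h(y)<1\quad\text{for }y\in J\text{ with }y\le y_0,\quad\text{unless }y=y_c=y_0 .
\end{equation}
If $M\le y_0$, then $y_c<y_0$, and \eqref{eq:low} covers all of $J$. This proves (a).

Let $M>y_0$. We have
\[
y^{k+3}h'(y)=(k+1)(k+2)Mm-k(k+1)(M+m)y-k(1-k)y^2 .
\]
This polynomial equals $(k+1)m(M-y_0)>0$ at $y_0$, and $-2kM(M-y_0)<0$ at $M$. Its degree is at most two, so it has exactly one root $y_*$ between these points, and the root is simple. Thus $y_*$ is the unique maximum of $h$ on $[y_0,M]$, and $h''(y_*)<0$. By \eqref{eq:factor}, $h(y_*)>h(y_0)=1/((k+1)y_0^k)$. Hence $0<\gamma_-<\gamma_0<\gamma_+$.

If $\gamma<\gamma_-$, then $y_c<y_0$ and $\Gamma h\le\gamma/\gamma_-<1$ on $[y_0,M]$. With \eqref{eq:low} and \eqref{eq:test}, this gives $\lambda>0$.

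Suppose that $\gamma_-<\gamma<\gamma_+$. If $y_c\le y_*$, then $y_*\in J$ and $\Gamma h(y_*)>1$. If $y_c>y_*$, then $y_c\in J$, and $\Gamma h(y_c)=(k+1)y_c^kh(y_c)>1$ by \eqref{eq:factor}. In both cases $\lambda<0$.

\emph{Step 3: The critical value.} For any $\gamma$ and any $x>0$, the reading speed can be written
\begin{equation}\label{eq:c}
\sigma=a(x)\big(v(s)-c(x)\big),\qquad c(x)\triangleq dx-\frac1{a(x)}=y-\frac{y^{k+1}}{\Gamma}.
\end{equation}
The function $c$ has $c''<0$, and attains its maximum $c_*=ky_c/(k+1)$ at $x_c$. In particular, $c_*<m$ if and only if $\gamma<\gamma_0$.

Let $\gamma=\gamma_-$. Then $\sigma\ge Q=a(m-c)>0$ on $K$. The integrand in \eqref{eq:rho} extends continuously to $K$, so $\rho$ is positive and $C^1$ on $K$. By Step~2, the function $1-\Gamma h$ is positive on $J$ except for a non-degenerate double zero at $y_*$. By \eqref{eq:dminusE}, we get $\lambda=0$ and
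\[
d-E(x)\ge b_1(x-y_*/d)^2\quad\text{on }K
\]
for some $b_1>0$.

For $s\ge0$, let $X(s,\xi)$ be the state of the solution from $\xi$ at the moment when it reads the input issued at time $s$. The computation \eqref{eq:section} gives $\partial_\xi X=\delta/\sigma$, so $W=\rho(X)\partial_\xi X$. Write $X_-(s)=X(s,x_m)$ and $X_+(s)=X(s,x_M)$, and let
\[
Z(s)=\int_KW\,\dd\xi=\int_{X_-(s)}^{X_+(s)}\rho(z)\,\dd z .
\]
By \eqref{eq:decay} and $\dd t/\dd s\ge1/\bar\sigma$,
\[
Z'(s)\le-\frac1{\bar\sigma}\int_{X_-}^{X_+}\rho\,(d-E)\,\dd z\le-b_2(X_+-X_-)^3\le-b_3Z^3,
\]
with $b_2,b_3>0$ independent of $v$. Hence $X_+(s)-X_-(s)=O(s^{-1/2})$, uniformly in $v$.

The two extreme solutions read $s$ at the times $s+\tau(X_\pm(s))$. These times differ by at most $(X_+-X_-)\max_Ka$, and $|\dot x|\le M-m$. At the time $t=s+\tau(X_+(s))$, the two solutions therefore differ by at most $\bar\sigma(X_+(s)-X_-(s))$. Since $s\ge t-\bar\tau$, we conclude that $D(t)=O(t^{-1/2})$. This completes (b).

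\emph{Step 4: The cascade.} For a periodic input, the period map $\Pi$ of \eqref{eq:scalar} is continuous and increasing on $(0,\infty)$. Comparison with the constant inputs $m$ and $M$ shows that $\Pi(x)>x$ for $x<x_m$, and $\Pi(x)<x$ for $x>x_M$. Every orbit thus converges monotonically to a fixed point in $K$.

Outside the window in (c), parts (a) and (b) and Theorem~\ref{thm:rate} give $D(t)\to0$, so this fixed point is unique. The other states are stable linear filters of $x_n$, and the cascade entrains.

Inside the window, Theorem~\ref{thm:rate}(b) gives two asymptotically stable periodic solutions for $x_n$, so $D(t)\not\to0$. Each extends to an asymptotically stable periodic solution of the cascade. The two are strictly ordered, and each filter has a positive impulse response, so their outputs differ. This proves (c). Finally, \eqref{eq:threshold} follows from $M/m=1+e^{k_s\eta}$. \qed

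\subsection*{Proof of Theorem \ref{thm:many}}

We use classical first-order averaging, with $s$ as the independent variable. For averaging when the state itself is delayed, see \cite{mesquita}. With $c$ as in \eqref{eq:c}, define for a probability measure $\mu$
\begin{equation}\label{eq:Phi}
\Phi_\mu(x)\triangleq a(x)-\int\frac{\mu(\dd r)}{r-c(x)} .
\end{equation}

\begin{lemma}\label{lem:avg}
Let $\mu$ be a finitely supported probability measure on $[m,M]\cap(c_*,\infty)$. Suppose that $0<z_1<\dots<z_{2N}$ and $\Phi_\mu(z_{2j-1})>0>\Phi_\mu(z_{2j})$ for each $j$. Then, for all small $\varepsilon>0$, some smooth $\varepsilon$-periodic input with values in $(m,M)$ has $N$ distinct asymptotically stable periodic solutions. The $j$th stays within $O(\varepsilon)$ of $[z_{2j-1},z_{2j}]$.
\end{lemma}

\begin{proof}
Take a $1$-periodic step function with distribution $\mu$, move its values slightly into $(m,M)$, and smooth it. This gives a function $V$ with values in a compact subset of $(\max\{m,c_*\},M)$. We can keep its distribution $\tilde\mu$ so close to $\mu$ that $\Phi_{\tilde\mu}$ has the same signs as $\Phi_\mu$ at the points $z_i$.

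Let $v(s)=V(s/\varepsilon)$. By \eqref{eq:c}, $\sigma>0$ along every solution. As a function of $s$, the state obeys
\[
\frac{\dd X}{\dd s}=\frac{w}{\sigma}=\frac1{a(X)^2}\Big(a(X)-\frac1{V(s/\varepsilon)-c(X)}\Big).
\]
For small $\varepsilon$, the period map of this equation is defined, increasing, and analytic near $[z_1,z_{2N}]$. Uniformly there, it equals
\[
z+\varepsilon\,a(z)^{-2}\,\Phi_{\tilde\mu}(z)+O(\varepsilon^2).
\]
Lemma~\ref{lem:fixed} gives an asymptotically stable fixed point in each $(z_{2j-1},z_{2j})$. Since $t=s+\tau(X)$, the corresponding solutions are also $\varepsilon$-periodic in $t$, and they vary by $O(\varepsilon)$. By \eqref{eq:section}, the map from the state at $t=0$ to the state at $s=0$ is a local diffeomorphism. It conjugates the period maps in the two time variables, so stability carries over.
\end{proof}

\emph{Part (a).} The hypotheses give $m\le c_*$ and $y_c<M$. Parametrize $x>x_c$ by $\zeta=c_*-c(x)>0$, which increases with $x$. Put $a_*=a(x_c)$. Since $c'(x_c)=0$, $c''(x_c)<0$, and $a'(x_c)<0$, there is a constant $A>0$ such that
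\begin{equation}\label{eq:sqrt}
a_*-a(x)=(A+o(1))\sqrt\zeta\qquad\text{as }\zeta\downarrow0 .
\end{equation}
For small $\theta>0$ and $j=1,\dots,N$, define
\[
e_j=\theta^{4j},\qquad \mu_j=4Ae_j^{3/2},\qquad
\mu_0=1-\sum_{j=1}^N\mu_j,\qquad
e_0=\frac{\mu_0}{a_*-4A\sum_{j=1}^N\sqrt{e_j}} .
\]
Let $\mu$ have mass $\mu_j$ at $c_*+e_j$, for $j=0,\dots,N$. As $\theta\to0$, the point $c_*+e_0$ tends to $c_*+1/a_*=y_c<M$. For small $\theta$, then, $\mu$ is a probability measure on $(c_*,M)$.

The choice of $e_0$ makes $\sum_{j=0}^N\mu_j/e_j=a_*$. Therefore
\[
\Phi_\mu(x)=\sum_{j=0}^N\frac{\mu_j}{e_j}\,\frac{\zeta}{e_j+\zeta}-\big(a_*-a(x)\big).
\]
The term with $j=0$ is $O(\zeta)$. By \eqref{eq:sqrt}, as $\theta\to0$ and uniformly for $0<\zeta\le\theta^2$,
\[
\frac{\Phi_\mu(x)}{A\sqrt\zeta}=4\sum_{j=1}^N\frac{\sqrt{e_j\zeta}}{e_j+\zeta}-1+o(1).
\]
Fix $i\in\{1,\dots,N\}$. At $\zeta=\theta^{4i}$, one summand equals $1/2$ and the others tend to zero, so the right side tends to $1$. At $\zeta=\theta^{4i-2}$, every summand is at most $\theta$, so the right side tends to $-1$. For small $\theta$, the signs of $\Phi_\mu$ at
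\[
\zeta=\theta^{4N}<\theta^{4N-2}<\dots<\theta^4<\theta^2
\]
are thus $+,-,\dots,+,-$. Lemma~\ref{lem:avg} completes the proof of (a).

\emph{Part (b).} Let $\alpha=k/(k+1)$, and let $Y$ have the standard positive free $\alpha$-stable law. We need two published facts \cite[Section~2.1 and Remark~1(a)]{hsw}, the second of which is due to Haagerup and M\"oller. The law of $Y$ has a density with support $[b_\alpha,\infty)$, where $b_\alpha=\alpha(1-\alpha)^{1/\alpha-1}$. Its negative moments are the Fuss--Catalan numbers
\[
\mathbb E[Y^{-j}]=\frac1{j/\alpha+1}\binom{j/\alpha+1}{j},\qquad j\ge0 .
\]
By Lagrange inversion, their generating function satisfies $B(z)=1+zB(z)^{1/\alpha}$. Also $B(z)=1+zS(z)$, where $S(z)=\mathbb E[(Y-z)^{-1}]>0$. Hence $S^\alpha=1+zS$ near $z=0$, and by analytic continuation for all real $z<b_\alpha$.

Let $\nu$ be the law of $\Gamma^{1/k}Y$. Its support is $[c_*,\infty)$, because $\Gamma^{1/k}b_\alpha=c_*$. After rescaling, the function $S_\nu(z)=\int(r-z)^{-1}\nu(\dd r)$ satisfies
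\[
H(S_\nu(z))=z\quad\text{for }z<c_*,\qquad\text{where}\quad
H(b)\triangleq\Big(\frac{\Gamma}{b}\Big)^{1/(k+1)}-\frac1b .
\]
On the other hand, $a=\Gamma y^{-k-1}$ gives $H(a(x))=c(x)$. The function $H$ increases on $(0,a_*)$ and decreases on $(a_*,\infty)$. Since $S_\nu'>0$, the values of $S_\nu$ lie on the increasing branch. So does $a(x)$ for $x>x_c$. Thus $S_\nu(c(x))=a(x)$, that is,
\begin{equation}\label{eq:flat}
\Phi_\nu(x)=0\qquad\text{for all }x>x_c .
\end{equation}

Number the intervals from left to right, and choose $z_{2j-1}<z_{2j}$ in $I_j$. The numbers $c(z_i)$ are distinct and less than $c_*$. The functions $1$ and $r\mapsto(r-c(z_i))^{-1}$ are therefore bounded on $[c_*,\infty)$, and linearly independent in $L^2(\nu)$. Some linear combination $\psi$ of them satisfies
\[
\int\psi\,\dd\nu=0,\qquad\int\frac{\psi(r)}{r-c(z_i)}\,\nu(\dd r)=(-1)^i,\quad i=1,\dots,2N.
\]
For small $\theta>0$, the measure $\nu_\theta=(1+\theta\psi)\nu$ is a probability measure. By \eqref{eq:flat}, $\Phi_{\nu_\theta}(z_i)=(-1)^{i+1}\theta$. These signs persist when $\nu_\theta$ is approximated weakly by a finitely supported probability measure $\mu$ on $(c_*,\infty)$. Since $c_*\ge m$, Lemma~\ref{lem:avg} applies as soon as $M$ exceeds the largest atom of $\mu$. For small $\varepsilon$, the $j$th solution stays inside $I_j$. \qed

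\end{document}
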